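# THE LIMITS OF THE EPI-DISTANCE CALCULUS: SHARP STABILITY OF SUMS OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uniformly qualified sums of maximal monotone, $n$-cyclically monotone operators on a Hilbert space, we obtain the modulus of stability $\varepsilon+\sqrt{\varepsilon/n}$ in terms of a new distance. In dimension at least two, and for perturbations of size $\varepsilon$ in the graph distance, no choice of a distance between the sums yields a smaller order. We also show that the Lipschitz calculus of the epi-distance, for sums and inverses, does not extend to any class of maximal monotone operators larger than that of the subdifferentials.

## 1. PRELIMINARIES

A distance between variational problems is most useful when it can be carried through the operations by which the problems are assembled. Attouch and Wets [5] study two distances: the epi-distance between functions and the graph distance between maximal monotone operators. On convex functions, the first one has a Lipschitz calculus. Under a uniform constraint qualification, an error $\varepsilon$ in the summands causes an error $O(\varepsilon)$ in the sum [5, §6; 6]. No such rule is given there for operators, and the passage from a function to the graph of its subdifferential costs a square root [5, Theorem 5.2].

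One may suspect that the graph distance is to blame, and that some extension of the epi-distance to monotone operators would have a Lipschitz calculus. In this paper we show that there is no such extension, and we determine how much of the calculus survives. For qualified sums of $n$-cyclically monotone operators on a Hilbert space of dimension at least two, the best modulus is
$$\omega_n(\varepsilon):=\varepsilon+\sqrt{\varepsilon/n},\qquad 2\le n\le\infty ,$$
up to constants independent of $n$ and of the dimension. Thus Lipschitz behavior persists down to the scale $\varepsilon=1/n$ and no further. The lower bound holds for *every* distance that might be used to compare the sums.

The closest earlier work is that of Attouch, Moudafi, and Riahi [3], who estimate the graph distance between sums under a condition of Brézis–Crandall–Pazy type. Convergence theorems for sums are due to Pennanen, Rockafellar, and Théra [10] and to Penot and Zălinescu [11]. Royset [13] extends the calculus of [5] to nonconvex problems and, under Lipschitz-type assumptions, to set-valued mappings. We claim no novelty for the two ends of our upper bound, the square root at $n=2$ and the linear rate at $n=\infty$. The contributions are the dependence on $n$, the lower bound for arbitrary distances, and a characterization of subdifferentials by their stability.

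The distance is defined below, and §2 contains the inequalities on which its calculus rests. The upper bound is proved in §3 and the lower bound in §4. In §5 we fix an arbitrary maximal monotone operator $T$ and perturb only the convex functions in $(T+\nabla f)^{-1}+\partial g$. Some distance yields a rate better than the square root if and only if $T$ is a subdifferential.

Throughout, $X$ is a real Hilbert space with closed unit ball $\mathbb B$; see [7] for standard facts. The indicator function and the normal cone mapping of a convex set $C$ are $\delta_C$ and $N_C$. An operator $A:X\rightrightarrows X$ is *$n$-cyclically monotone* [1, 12] if
$$\sum_{i=1}^{k}\langle y_{i-1},x_i-x_{i-1}\rangle\le0$$
whenever $k\le n$, $(x_i,y_i)\in\operatorname{gph}A$, and $(x_k,y_k)=(x_0,y_0)$. Sums and inverses inherit this property. Let $\mathcal M_n$ be the class of maximal monotone operators that are $n$-cyclically monotone. Then $\mathcal M_2$ contains all maximal monotone operators. By Rockafellar's theorem [12], $\mathcal M_\infty:=\bigcap_n\mathcal M_n$ consists of the subdifferentials of proper lower semicontinuous convex functions. We set $1/\infty=0$.

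For $A\in\mathcal M_2$, let $J^A=(I+A)^{-1}$ and $Y^A=I-J^A=J^{A^{-1}}$. These maps, as well as $2J^A-I$, are nonexpansive on $X$. We call $(J^Az,Y^Az)$ the point of $\operatorname{gph}A$ *over* $z$.

Products carry the maximum norm. For two sets $C,D$, the quantity $\operatorname{haus}_\rho(C,D)$ is the supremum of the distances from points of norm at most $\rho$ in either set to the other set. Applied to epigraphs it is the *epi-distance*, and applied to graphs it is the *graph distance*. We also write
$$\operatorname{res}_\rho(A,B):=\sup_{z\in\rho\mathbb B}\|J^Az-J^Bz\|.$$
If both graphs contain a point of norm at most $\rho_0\le\rho$, then [5, Theorem 5.1] gives
$$\operatorname{haus}_\rho(A,B)\le\operatorname{res}_{2\rho}(A,B),\qquad \operatorname{res}_\rho(A,B)\le3\operatorname{haus}_{2\rho+3\rho_0}(A,B).\tag{1.1}$$

**Definition 1.1.** For $A\in\mathcal M_2$, let
$$\sigma_A(z,z'):=\int_0^1\langle Y^A(z+t(z'-z)),z'-z\rangle\,dt .$$
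The *action distance* between $A,B\in\mathcal M_2$ is
$$\operatorname{act}_\rho(A,B):=\sup_{z,z'\in\rho\mathbb B}|\sigma_A(z,z')-\sigma_B(z,z')| .$$
For $2\le n\le\infty$, we set $D_{n,\rho}:=\operatorname{act}_\rho+n^{-1}\operatorname{res}_\rho$.

**Proposition 1.2.** *The functions $\operatorname{act}_\rho$ and $D_{n,\rho}$ are pseudo-distances on $\mathcal M_2$, and:*

(i) *$A\mapsto A^{-1}$ is an isometry for each of them;*

(ii) *$\operatorname{act}_\rho\le2\rho\operatorname{res}_\rho$, and $\operatorname{res}_\rho^2\le2\operatorname{act}_{\rho+1}$ whenever $\operatorname{act}_{\rho+1}<1/2$;*

(iii) *$\operatorname{act}_\rho(\partial f,\partial g)$ is the oscillation on $\rho\mathbb B$ of $f_1-g_1$, where $f_1(z)=\inf_x[f(x)+\frac12\|z-x\|^2]$.*

*Proof.* The pseudo-distance properties are clear. Assertion (i) follows from $Y^A+Y^{A^{-1}}=I$, and (iii) from $Y^{\partial f}=\nabla f_1$. The first inequality in (ii) is immediate. For the second, note that $Y^A-Y^B$ is nonexpansive, being half the difference of two nonexpansive maps. Let $p$ be its value at $z\in\rho\mathbb B$. Integrating from $z$ in the direction of $p$ over the length $h=\min(\|p\|,1)$ gives
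$$\operatorname{act}_{\rho+1}(A,B)\ge h\|p\|-h^2/2\ge h\|p\|/2 .\qquad\square$$

Thus the family $D_{2,\rho}$ is equivalent to the graph distances. On subdifferentials, $D_{\infty,\rho}$ is the distance $d_{1,\rho}$ of [4, 5] taken modulo additive constants.

For $b\geq1$, let $\Gamma_b$ be the set of proper lower semicontinuous convex functions $f$ for which some $(x,y)\in\operatorname{gph}\partial f$ satisfies $\|x\|,\|y\|,|f(x)|\le b$. These functions have a common minorant $-\frac18\|\cdot\|^2-\text{const}$. By (iii) and [5, Theorem 3.4], there are $C$ and $\gamma$, depending only on $\rho$ and $b$, such that
$$\operatorname{act}_\rho(\partial f,\partial g)\le2\sup_{\rho\mathbb B}|f_1-g_1|\le C\operatorname{haus}_\gamma(f,g)\qquad(f,g\in\Gamma_b).\tag{1.2}$$

## 2. THE CHAIN INEQUALITIES

An operator in $\mathcal M_n$ need not have a potential. We show that $\sigma_A$ is a substitute for one, with errors of order $1/n$.

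For $a=(x_a,y_a)\in X\times X$, write $z_a=x_a+y_a$. For arbitrary $a,b\in X\times X$, define
$$\ell(a,b):=\langle y_a,x_b-x_a\rangle,\qquad q(a,b):=\langle x_b-x_a,y_b-y_a\rangle=-\ell(a,b)-\ell(b,a),$$
$$I_A(a,b):=\sigma_A(z_a,z_b)+\tfrac12\|y_a\|^2-\tfrac12\|y_b\|^2=-I_A(b,a).$$
If $A=\partial f$ and $a,b\in\operatorname{gph}A$, then $I_A(a,b)=f(x_b)-f(x_a)$. We shall use the identities
$$\ell(a,b)=\langle y_a,z_b-z_a\rangle+\tfrac12\|y_a\|^2-\tfrac12\|y_b\|^2+\tfrac12\|y_b-y_a\|^2,\tag{2.1}$$
$$4q(a,b)=\|z_b-z_a\|^2-\|(x_b-y_b)-(x_a-y_a)\|^2.\tag{2.2}$$
Expanding the inner product also shows that, if $\|a\|,\|b\|\le R$,
$$q\big(a+(p,-p),\,b+(p',-p')\big)\le q(a,b)+4R\|p-p'\|.\tag{2.3}$$

For $a,b\in\operatorname{gph}A$, the *$m$-subdivision* of $(a,b)$ consists of the points $c_j\in\operatorname{gph}A$ over $z_a+\frac jm(z_b-z_a)$, $0\le j\le m$. By (2.2) and the Cauchy–Schwarz inequality,
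$$\sum_{j=1}^m q(c_{j-1},c_j)\le q(a,b)/m.\tag{2.4}$$

**Lemma 2.1.** *Let $A\in\mathcal M_3$ and $a,b\in\operatorname{gph}A$. The $m$-subdivision of $(a,b)$ satisfies*
$$\Big|I_A(a,b)-\sum_{j=1}^m\ell(c_{j-1},c_j)\Big|\le\frac2m\,q(a,b).$$

*Proof.* Denote the sum by $\ell_m(a,b)$. Let $c$ be the middle point of the 2-subdivision. The cycles $a,c,b,a$ and $a,b,c,a$ give
$$-q(a,c)-q(c,b)\le\ell(a,c)+\ell(c,b)-\ell(a,b)\le q(a,b).$$
Hence $|\ell_2(a,b)-\ell_1(a,b)|\le q(a,b)$. Applying this to each link of the $2^j$-subdivision and using (2.4), we get
$$|\ell_{2^{j+1}}(a,b)-\ell_{2^j}(a,b)|\le2^{-j}q(a,b).$$
Since $Y^A$ is Lipschitz, (2.1) shows that $\ell_{2^j}(a,b)\to I_A(a,b)$. This proves the case $m=1$. For general $m$, apply that case to each link and use (2.4), noting that $I_A(a,b)=\sum_jI_A(c_{j-1},c_j)$. $\square$

For $4\le n<\infty$ we fix $m:=\lfloor n/4\rfloor$, so that $4m\le n\le7m$. Consider a closed chain $c_0,\dots,c_k=c_0$ in the graph of $A\in\mathcal M_n$. Declare $k_1$ of its links *long* and the other $k_2$ *short*, where $mk_1+k_2\le n$. If we replace each long link by its $m$-subdivision, cyclic monotonicity and Lemma 2.1 yield
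$$\sum_{\rm long}I_A(c_{i-1},c_i)+\sum_{\rm short}\ell(c_{i-1},c_i)\le\frac2m\sum_{\rm long}q(c_{i-1},c_i).\tag{2.5}$$

A *splitting* of $a=(x,y)\in\operatorname{gph}(A^1+A^2)$ is a pair of points $a^i=(x,y^i)\in\operatorname{gph}A^i$ with $y^1+y^2=y$. Both $\ell$ and $q$ are additive under splittings.

**Lemma 2.2.** *Let $4\le n<\infty$, and suppose that $A^1$, $A^2$, and $A=A^1+A^2$ belong to $\mathcal M_n$. For any splittings of $a,b\in\operatorname{gph}A$,*
$$|I_A(a,b)-I_{A^1}(a^1,b^1)-I_{A^2}(a^2,b^2)|\le\frac4m\,q(a,b).$$

*Proof.* Split the points $c_j$ of the $m$-subdivision of $(a,b)$, keeping the given splittings at the ends. In $\operatorname{gph}A^i$, close the chain of short links $c_0^i,\dots,c_m^i$ by one long link. By (2.5),
$$\sum_j\ell(c^i_{j-1},c^i_j)\le I_{A^i}(a^i,b^i)+\frac2m\,q(a^i,b^i).$$
Add these inequalities for $i=1,2$ and apply Lemma 2.1 to $A$. This gives the upper estimate. Exchanging $a$ and $b$ gives the lower one. $\square$

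The next lemma compares points of two different graphs. These points may be far apart even when $q(a,b)$ is small.

**Lemma 2.3.** *Let $2\le n<\infty$, $A,B\in\mathcal M_n$, and $R\ge1$. Suppose that $D_{n,4R}(A,B)\le\varepsilon<1/2$, and let $a\in\operatorname{gph}A$ and $b\in\operatorname{gph}B$ have norm at most $R$. Then, with $C$ depending only on $R$,*
$$q(a,b)\ge-C\varepsilon .$$
*If $n\ge4$, then also*
$$|I_A(a,b)-\ell(a,b)|\le C\big(\varepsilon+|q(a,b)|\big).$$

*Proof.* Write $a=(x,y)$, $b=(x',y')$, and $z=z_b$. Let $\tilde b=(\tilde x,\tilde y)=(x'+p,y'-p)$ be the point of $\operatorname{gph}A$ over $z$. We have $\|p\|\le n\varepsilon$, and $\|p\|^2\le2\varepsilon<1$ by Proposition 1.2. By (2.3),
$$0\le Q:=q(a,\tilde b)\le q(a,b)+4Rn\varepsilon.\tag{2.6}$$
This settles the cases $n=2,3$.

Let $n\ge4$. With $v=\tilde y-y$ and $E=I_A(a,\tilde b)-\ell(a,\tilde b)$, the definitions give
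$$I_A(a,b)-\ell(a,b)=E-\langle v,p\rangle-\tfrac12\|p\|^2.\tag{2.7}$$
We compare both $E$ and $\langle v,p\rangle$ with
$$\Phi:=\int_0^{1/2}\langle\tilde x-J^A(z-tv),v\rangle\,dt .$$
The segment $[z-v/2,z]$ lies in $4R\mathbb B$, and $\langle J^B(z-tv),v\rangle\le\langle x',v\rangle$ for $t\geq0$. Therefore
$$\varepsilon\ge\int_0^{1/2}\langle(J^A-J^B)(z-tv),v\rangle\,dt\ge\tfrac12\langle p,v\rangle-\Phi.\tag{2.8}$$

Write the point of $\operatorname{gph}A$ over $z-v/2$ as $c=(\tilde x-w,\ y+v/2+w)$. The integrand that defines $\Phi$ is nondecreasing, so $\Phi\le\frac12\langle w,v\rangle$. The cycle $a,c,\tilde b,a$ gives $\langle v/2+w,w\rangle\le Q$, and hence
$$q(c,\tilde b)=\langle w,v/2-w\rangle\le Q.$$
Now apply (2.5) to the same cycle, with the first link short and the other two long:
$$\ell(a,c)+I_A(c,\tilde b)-I_A(a,\tilde b)\le4Q/m.$$
Here $\ell(a,c)=\ell(a,\tilde b)-\langle y,w\rangle$. Since $Y^A(z-tv)=\tilde y-tv+(\tilde x-J^A(z-tv))$, integration gives
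$$I_A(c,\tilde b)=\Phi+\langle y+v/2,w\rangle+\tfrac12\|w\|^2.$$
It follows that $E\ge\Phi+\frac12\langle v,w\rangle-4Q/m\ge2\Phi-4Q/m$. Together with (2.7) and (2.8), this proves the left half of
$$-3\varepsilon-4Q/m\ \le\ I_A(a,b)-\ell(a,b)\ \le\ q(a,b)+3\varepsilon+4Q/m.\tag{2.9}$$

For the right half, pass to $A^{-1},B^{-1}$ and exchange the components of all points. This leaves $\varepsilon$ and $Q$ unchanged. It replaces $I_A(a,b)$ by $\langle x',y'\rangle-\langle x,y\rangle-I_A(a,b)$, and so it replaces $I_A(a,b)-\ell(a,b)$ by $q(a,b)-[I_A(a,b)-\ell(a,b)]$.

Finally, (2.6) gives $Q/m\le\max(q(a,b),0)+28R\varepsilon$. The second assertion now follows from (2.9). The first follows by comparing the outer members of (2.9) when $q(a,b)<0$. $\square$

## 3. ACTION DISTANCE CALCULUS

We use the operator analogue of the condition in [5, Lemma 6.5]. For $r,\kappa>0$, a pair $(A^1,A^2)$ in $\mathcal M_2$ is *$(r,\kappa)$-qualified* if every $v\in r\mathbb B$ can be written $v=u^1-u^2$, where $(u^i,v^i)\in\operatorname{gph}A^i$ has norm at most $\kappa$. Then $0\in\operatorname{int}(\operatorname{dom}A^1-\operatorname{dom}A^2)$, which implies that $A^1+A^2$ is maximal monotone [2].

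**Lemma 3.1.** *If $(A^1,A^2)$ is $(r,\kappa)$-qualified and $z\in\rho\mathbb B$, then in every splitting of the point of $\operatorname{gph}(A^1+A^2)$ over $z$, both points have norm at most*
$$R:=1+\rho+5\kappa+(\rho+7\kappa)^2/r .$$

*Proof.* Let $(x,y^1),(x,y^2)$ be the splitting. Taking $v=0$ gives a point of the graph of the sum over some element of $3\kappa\mathbb B$. By nonexpansiveness, $\|x\|\le\rho+4\kappa$ and $\|y^1+y^2\|\le\rho+5\kappa$. For $v\in r\mathbb B$, add the two inequalities $\langle y^i-v^i,x-u^i\rangle\ge0$ to get
$$\langle y^1,v\rangle\le\langle y^1+y^2,x-u^2\rangle-\sum_i\langle v^i,x-u^i\rangle\le(\rho+7\kappa)^2 .$$
This bounds $y^1$, and hence $y^2$. $\square$

**Theorem 3.2.** *For all $\rho,r,\kappa>0$ there are constants $C$ and $\gamma$, independent of $n$ and $X$, with the following property. Let $2\le n\le\infty$, let $(A^1,A^2)$ and $(B^1,B^2)$ be $(r,\kappa)$-qualified pairs in $\mathcal M_n$, and put*
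$$\varepsilon:=D_{n,\gamma}(A^1,B^1)+D_{n,\gamma}(A^2,B^2).$$
*Then*
$$D_{n,\rho}(A^1+A^2,\,B^1+B^2)\le C\Big(\varepsilon+\sqrt{\varepsilon/n}\Big).\tag{3.1}$$

*Proof.* Take $R$ from Lemma 3.1 and $\gamma=4R$. Put $A=A^1+A^2$ and $B=B^1+B^2$. All constants below depend only on $\rho,r,\kappa$. The case $n=\infty$ follows from the others by letting $n\to\infty$. The left side of (3.1) is at most $2R(2\rho+1)$. We may therefore assume $n<\infty$ and $\varepsilon<1/2$.

Let $a\in\operatorname{gph}A$ and $b\in\operatorname{gph}B$ lie over the same $z\in\rho\mathbb B$, and split them. Then
$$q(a^1,b^1)+q(a^2,b^2)=q(a,b)=-\|y_a-y_b\|^2 .$$
By Lemma 2.3, each term on the left is at least $-C\varepsilon$. Consequently
$$\|y_a-y_b\|^2=O(\varepsilon),\qquad q(a^i,b^i)=O(\varepsilon).\tag{3.2}$$
(The use of an additive lower bound for $q$ is the idea behind Vladimirov's pseudo-distance [14].) In particular, $\operatorname{res}_\rho(A,B)=O(\sqrt\varepsilon)$. This proves (3.1) for $n=2,3$. For $n\ge4$, it remains to estimate $\operatorname{act}_\rho(A,B)$.

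Let $\bar z\in\rho\mathbb B$ be a second point, and define and split $\bar a,\bar b$ in the same way. We claim that
$$\sigma_A(z,\bar z)-\sigma_B(z,\bar z)=O\big(\varepsilon+\|z-\bar z\|^2/n\big).\tag{3.3}$$
By (2.1) and (3.2), the left side equals
$$I_A(a,\bar a)+\ell(\bar a,\bar b)-I_B(b,\bar b)-\ell(a,b)+O(\varepsilon).$$
By Lemma 2.2 and (2.2), up to the error allowed in (3.3), this is the sum over $i=1,2$ of
$$I_{A^i}(a^i,\bar a^i)+\ell(\bar a^i,\bar b^i)-I_{B^i}(b^i,\bar b^i)-\ell(a^i,b^i).$$
Replacing $I_{B^i}$ by $I_{A^i}$ costs at most $\varepsilon$. Replacing the two terms $\ell$ by $I_{A^i}$ costs $O(\varepsilon)$, by Lemma 2.3 and (3.2). We are left with
$$W^i:=I_{A^i}(a^i,\bar a^i)+I_{A^i}(\bar a^i,\bar b^i)+I_{A^i}(\bar b^i,b^i)+I_{A^i}(b^i,a^i).$$

On two sides of this quadrilateral, $q=O(\varepsilon)$ by (3.2). On the other two, $q\le\frac14\|z-\bar z\|^2$, because $q$ is additive under splittings and nonnegative on each graph.

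The squared norms cancel in $W^i$, so it depends on each vertex $c$ only through $z_c$. We may thus replace $b^i,\bar b^i$ by the points of $\operatorname{gph}A^i$ over $z_{b^i},z_{\bar b^i}$. Each moves by a vector $(p,-p)$ with $\|p\|\le n\varepsilon$, so by (2.3) each value of $q$ increases by at most $8Rn\varepsilon$. Inequality (2.5), with four long links and in both orientations, now gives
$$|W^i|\le\frac2m\Big(\tfrac12\|z-\bar z\|^2+O(n\varepsilon)\Big).$$
This proves (3.3).

Divide any segment in $\rho\mathbb B$ into $k$ equal parts and apply (3.3) to each part. We obtain
$$\operatorname{act}_\rho(A,B)=O\Big(k\varepsilon+\frac1{kn}\Big).$$
Take $k=\lceil(n\varepsilon)^{-1/2}\rceil$, or let $k\to\infty$ if $\varepsilon=0$. $\square$

**Corollary 3.3.** *After enlarging $C$ and $\gamma$, inequality (3.1) also holds with $\varepsilon=\operatorname{haus}_\gamma(A^1,B^1)+\operatorname{haus}_\gamma(A^2,B^2)$.*

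*Proof.* Use Proposition 1.2(ii) and (1.1). $\square$

Since inversion is an isometry, the same estimates hold for the parallel sums $((A^1)^{-1}+(A^2)^{-1})^{-1}$ when the pairs of inverses are qualified.

## 4. COMPARISON WITH ARBITRARY DISTANCES

A single pair of examples can only show that an estimate is sharp for a given distance. To treat all distances at once, we join two fixed operators by a chain of $O(1/\omega_n(\varepsilon))$ sums, in which each step comes from an $\varepsilon$-perturbation of one summand. The triangle inequality then forces one of the steps to be large.

The summands are built from a convex function with an oscillating valley. Let $\Sigma=\mathbb R\times[-2,2]$ and
$$\Psi(y):=3y_1^2+\beta(y_1)+\tfrac12\big(y_2-\varphi(y_1)\big)^2,$$
where $\beta$ and $\varphi$ are smooth and $|\varphi|,|\varphi'|,|\varphi''|,|\beta''|\le1$.

**Lemma 4.1.** *Let $2\le n<\infty$, and let $V:\mathbb R^2\to\mathbb R^2$ be Lipschitz with constant $\theta:=1/(2n)$. Then*
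$$H:=(\nabla\Psi+V+N_\Sigma)^{-1}$$
*is an everywhere defined, Lipschitz, $n$-cyclically monotone map on $\mathbb R^2$. For every $\lambda>0$, so is*
$$H^\lambda(x):=\big(\lambda H_1(x_1/\lambda,x_2/\lambda^2),\ H_2(x_1/\lambda,x_2/\lambda^2)\big).$$

*Proof.* On $\Sigma$, the Hessian form of $\Psi$ is
$$\big(6+\beta''-(y_2-\varphi)\varphi''\big)\xi_1^2+(\xi_2-\varphi'\xi_1)^2\ \ge\ 2\xi_1^2+\tfrac12\xi_2^2-\xi_1^2\ \ge\ \tfrac12\|\xi\|^2.$$
Thus $\Psi+\delta_\Sigma$ is $\frac12$-strongly convex, and $G=(\nabla\Psi+N_\Sigma)^{-1}$ is 2-Lipschitz on $\mathbb R^2$. The relation $y\in H(x)$ means $y=G(x-V(y))$. Since $2\theta\le\frac12$, this equation has a unique solution, which is Lipschitz in $x$.

Consider a cycle $y^0,\dots,y^k=y^0$ in $\Sigma$, with $k\le n$ and increments $\Delta_i$. By strong convexity, $\nabla\Psi+N_\Sigma$ contributes at most $-\frac14\sum\|\Delta_i\|^2$ to the cyclic sum. The contribution of $V$ is
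$$\sum_i\langle V(y^{i-1})-V(y^0),\Delta_i\rangle\le\frac\theta2\Big(\sum_i\|\Delta_i\|\Big)^2\le\frac14\sum_i\|\Delta_i\|^2 .$$
Hence $H^{-1}$ and $H$ are $n$-cyclically monotone. The graph of $H^\lambda$ is the image of that of $H$ under
$$(x,y)\mapsto\big((\lambda x_1,\lambda^2x_2),(\lambda y_1,y_2)\big),$$
and this map multiplies every cyclic sum by $\lambda^2$. $\square$

Assume $\dim X\ge2$. Fix orthonormal vectors $e_1,e_2$, and let $L=\mathbb Re_1$. A map on their span is regarded as a map on $X$ by composing it with the orthogonal projection.

Let $\mathcal A_n$ be the set of Lipschitz maps $A:X\to X$ in $\mathcal M_n$ such that $\|Ax\|\le\|x\|+3$ for all $x$. Every pair $(A,N_L)$ with $A\in\mathcal A_n$ is $(1,4)$-qualified. The sum $A+N_L$ depends only on the first component of $A$ along $L$. For $0\le c\le1$, put
$$A_cx:=\tfrac16(\langle x,e_1\rangle-c)e_1,\qquad T_c:=A_c+N_L .$$

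**Theorem 4.2.** *Let $\dim X\ge2$, and let $d$ be any pseudo-distance on $\mathcal M_2$. For all $2\le n\le\infty$ and $0<\varepsilon\le1$, there are $A,B\in\mathcal A_n$ whose entire graphs are within Hausdorff distance $\varepsilon$, and such that*
$$d(A+N_L,\,B+N_L)\ \ge\ \frac{d(T_0,T_1)}{10}\Big(\varepsilon+\sqrt{\varepsilon/n}\Big).$$

*Proof.* Let $\theta=1/(2n)$. Suppose first that $\varepsilon>\theta$, so that $\omega_n(\varepsilon)\le(1+\sqrt2)\varepsilon$. Take $k=\lceil1/\varepsilon\rceil\le2/\varepsilon$. By the triangle inequality, $d(T_{j/k},T_{(j+1)/k})\ge d(T_0,T_1)/k$ for some $j<k$. The maps $A_{j/k}$ and $A_{(j+1)/k}$ have the required properties.

Now suppose that $\varepsilon\le\theta$. Put
$$k=\lceil(\varepsilon\theta)^{-1/2}\rceil,\qquad\lambda=1/(k\theta),$$
so that $\lambda\le1$ and $\lambda^2\theta\le\varepsilon$. Given $\varphi$ and $\beta$, let $A$ and $B$ be the maps $H^\lambda$ that correspond, respectively, to
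$$V=0\qquad\text{and}\qquad V(y)=(0,\theta\varphi'(y_1)).$$
Their graphs are matched by a displacement of at most $\lambda^2\theta\le\varepsilon$ in the coordinate $x_2$.

Before rescaling, the condition $x_2=0$ gives $y_2=\varphi(y_1)$ in the first case and $y_2=\varphi(y_1)-\theta\varphi'(y_1)$ in the second. On that axis, the two maps $H$ are therefore described by
$$x_1=6y_1+\beta'(y_1)\qquad\text{and}\qquad x_1=6y_1+\beta'(y_1)+\theta\varphi'(y_1)^2.\tag{4.1}$$

For $c\in\{0,1/k,\dots,(k-1)/k\}$, we make two choices:
$$\varphi=\sin,\quad\beta'=c/\lambda;\qquad\qquad\varphi=\cos,\quad\beta'=c/\lambda+\theta\cos^2 .$$
Call the resulting pairs $(A,B)$ and $(A',B')$. Since $\cos^2+\sin^2=1$ and $\lambda\theta=1/k$, (4.1) gives the exact identities
$$A+N_L=T_c,\qquad B+N_L=A'+N_L,\qquad B'+N_L=T_{c+1/k}.$$
For each of the four maps, the value $(y_1,y_2)$ at any point $x$ satisfies $|y_2|\le2$ and
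$$6|y_1|\le|x_1|+c+\lambda\theta+3\lambda\le|x_1|+4.$$
So they all belong to $\mathcal A_n$.

We have joined $T_0$ to $T_1$ in $2k$ steps. One of these steps has $d$-length at least
$$\frac{d(T_0,T_1)}{2k}\ge\frac14\sqrt{\varepsilon\theta}\ d(T_0,T_1).$$
Since $\omega_n(\varepsilon)\le(1+\sqrt2)\sqrt{\varepsilon\theta}$, the theorem follows. $\square$

The operators $T_0$ and $T_1$ do not depend on $n$ or $\varepsilon$. Any distance, or some member of any family of pseudo-distances that separates points, must distinguish them. Hence the order in Corollary 3.3 cannot be improved by changing the distance between the sums. In particular, since $\operatorname{act}_\rho(T_0,T_1)=2\rho/7$, Theorem 3.2 is sharp jointly in $\varepsilon$ and $n$.

One could also try to change the distance between the summands. For finite $n$, this does not improve the exponent as long as translations remain Lipschitz.

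**Corollary 4.3.** *Let $\dim X\ge2$ and $2\le n<\infty$, and let $d$ be a distance on $\mathcal M_n$. Suppose there are $C,s,t>0$ such that, for all $A,B\in\mathcal A_n$,*
$$d(A,B)\le C\|v\|^{s}\ \text{ if }B=A(\cdot+v),\qquad d(A+N_L,B+N_L)\le C\,d(A,B)^{t}.$$
*Then $st\le1/2$.*

*Proof.* Let $k\ge2n$, $\lambda=1/(k\theta)$, and $c\in\{0,\dots,(k-1)/k\}$. In Lemma 4.1, take $\varphi=0$, $\beta'=c/\lambda$, and $V(y)=(\theta y_2,0)$. Put $A=H^\lambda$ and $B=A(\cdot+\lambda^2e_2)$. Both maps belong to $\mathcal A_n$, as above.

Before rescaling, $x_1=6y_1+c/\lambda+\theta x_2$ whenever $|x_2|\le2$. Hence $A+N_L=T_c$ and $B+N_L=T_{c+1/k}$. It follows that
$$0<d(T_0,T_1)\le C^{1+t}k\,(k\theta)^{-2st}.$$
Let $k\to\infty$. $\square$

## 5. MAXIMAL MONOTONE OPERATORS THAT ARE NOT SUBDIFFERENTIALS

The operators of §4 were designed for the purpose, and they change with $\varepsilon$. We now show that any single operator outside $\mathcal M_\infty$ forces the square root, even when it is never perturbed. The argument is suggested by the contrast between Lagrangian and non-Lagrangian submanifolds in symplectic geometry [8], but it uses no result from that theory.

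If $T\in\mathcal M_2$ and $\nabla h$ is $\frac12$-Lipschitz, the inclusion $z\in(T+I+\nabla h)(x)$ means $x=J^T(z-\nabla h(x))$. By the contraction principle, $(T+I+\nabla h)^{-1}$ is everywhere defined and 2-Lipschitz.

**Lemma 5.1.** *Let $T\in\mathcal M_2\setminus\mathcal M_\infty$. There are $z_0\in X$, a unit vector $e$, and $c_1>0$ with the following property. For every sufficiently small $\delta>0$ there is a smooth $h:X\to\mathbb R$, with $|h|\le\delta^2$, $\|\nabla h\|\le\delta$, and $\|\nabla^2h\|\le\frac12$, such that the function*
$$u(s):=\big\langle(T+I+\nabla h)^{-1}(z_0+se)-J^T(z_0+se),\,e\big\rangle$$
*vanishes outside $[-1,2]$ and satisfies $|u|\le\delta$ and $\int u\ge c_1\delta$.*

*Proof.* If the circulation of $J^T$ vanished around every triangle, $J^T$ would be the nonexpansive gradient of a convex function. It would then be a proximal mapping [9], and $T$ would be a subdifferential. So the circulation is nonzero around some triangle, which lies in an affine plane $z_0+P$.

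Let $\Pi$ be the orthogonal projection onto $P$, and put $F(\zeta)=\Pi J^T(z_0+\zeta)$ for $\zeta\in P$. This map is firmly nonexpansive. By the theorems of Rademacher and Green, its derivative exists and is not symmetric on a set of positive area. Fix a unit vector $e\in P$. By Fubini's theorem, we may move $z_0$ within the plane so that $M_s:=DF(se)$ exists and is not symmetric for all $s$ in a set $E\subset[0,1]$ of positive measure.

Let $M=M_s$ with $s\in E$. Then $\|M\|\le1$ and $\langle M\xi,\xi\rangle\ge\|M\xi\|^2$ for all $\xi$. Since $\dim P=2$, the nonzero skew map $M-M^*$ is invertible, so $Me\ne M^*e$. If $\langle Me,e\rangle$ were zero, we would have $Me=0$ and $(M+M^*)e=0$, which is impossible. Hence $\langle Me,e\rangle>0$. Moreover, $M^*e$ is not a multiple of $Me$, because pairing with $e$ would force the multiplier to be 1. So there is a unit vector $\nu_s\in P$ with $\nu_s\perp M_se$ and $\langle M_s\nu_s,e\rangle<0$. Passing to a subset of $E$ of positive outer measure, we may assume that, for some $\mu\in(0,1]$,
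$$\langle M_se,e\rangle\ge\mu,\qquad\langle M_s\nu_s,e\rangle\le-\mu\qquad(s\in E).$$

Choose a smooth $\chi\ge0$ that equals a constant $c_0\in(0,1]$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. We take $\chi$ small enough that the functions
$$\psi_s(\xi):=\chi(\|\xi\|)\langle\nu_s,\xi\rangle\qquad(\xi\in P)$$
and their first two derivatives are bounded by 1. Put $R=2/\mu$ and $\alpha=c_0\mu^2/32$. Shrinking $E$ once more, we may assume that its outer measure $|E|$ is still positive and that, for all small $\delta$,
$$\|F(se+\delta\zeta)-F(se)-\delta M_s\zeta\|\le\alpha^2\delta\qquad(s\in E,\ \|\zeta\|\le R+1).\tag{5.1}$$

Let $s_1<\dots<s_k$ be a maximal $2R\delta$-separated subset of $E$, so that $k\ge|E|/(4R\delta)$. Put $p_j=F(s_je)$. The function $\phi(s)=\langle F(se),e\rangle$ is nondecreasing, and therefore (5.1) gives
$$|\phi(s)-\phi(s_j)|\ge(2-\alpha^2)\delta\ge\tfrac32\delta\qquad\text{if }|s-s_j|\ge R\delta.\tag{5.2}$$
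Applying this at the midpoints between consecutive $s_j$, we see that the balls $p_j+\delta\mathbb B$ are disjoint. Hence
$$h(x):=\alpha\delta^2\sum_j\psi_{s_j}\big((\Pi x-p_j)/\delta\big)$$
satisfies the stated bounds.

The point $S(s):=\Pi(T+I+\nabla h)^{-1}(z_0+se)$ satisfies $S(s)=F(se-\nabla h(S(s)))$. Thus $\|S(s)-F(se)\|\le\alpha\delta$, and so $|u|\le\delta$. By (5.2), $S(s)$ can lie in the $j$th ball only if $|s-s_j|<R\delta$. Consequently $u$ vanishes outside these disjoint intervals, which are contained in $[-1,2]$ for small $\delta$.

On the $j$th interval, write $s=s_j+\delta\tau$ and $S(s)=p_j+\delta\xi$, and omit the index $s_j$. By (5.1),
$$\|\xi-M(\tau e-\alpha\nabla\psi(\xi))\|\le\alpha^2 ,$$
so that $\|\xi-\tau Me\|\le2\alpha$. Since $\nu\perp Me$, we have $\nabla\psi(\tau Me)=\chi(\|\tau Me\|)\nu$. Using (5.1) also for $F(se)$, we obtain
$$u(s)/\delta\ \ge\ -\alpha\langle M\nabla\psi(\xi),e\rangle-2\alpha^2\ \ge\ \alpha\mu\,\chi(\|\tau Me\|)-4\alpha^2 .$$
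The integral of $u$ over this interval is thus at least
$$\delta^2(\alpha\mu c_0-8R\alpha^2)=\tfrac12\alpha\mu c_0\delta^2.$$
Summing over $j$ proves the lemma, with $c_1=\alpha\mu c_0|E|/(8R)$. $\square$

Let $\mathcal F_b\subset\Gamma_b$ consist of the functions $f=\frac12\|\cdot\|^2+h$, where $h$ is differentiable, $|h(0)|\le b$, $\|\nabla h\|\le b$, and $\nabla h$ is $\frac12$-Lipschitz. For $f\in\mathcal F_b$ and $g\in\Gamma_b$, consider the maximal monotone operator
$$K_T(f,g):=(T+\nabla f)^{-1}+\partial g .$$
Let $\mathcal K_T$ be the set of all these operators, as $b$, $f$, and $g$ vary. For a pseudo-distance $d$ on $\mathcal K_T$, put
$$\Omega_{d,b}(\varepsilon):=\sup\big\{d(K_T(f,g),K_T(\tilde f,\tilde g)):\ f,\tilde f\in\mathcal F_b,\ g,\tilde g\in\Gamma_b,\ |f-\tilde f|\le\varepsilon,\ |g-\tilde g|\le\varepsilon\big\}.$$
Here $|g-\tilde g|\le\varepsilon$ means that $g\le\tilde g+\varepsilon$ and $\tilde g\le g+\varepsilon$ everywhere. It implies that all the epi-distances between $g$ and $\tilde g$ are at most $\varepsilon$.

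**Theorem 5.2.** *For a maximal monotone operator $T$ on a Hilbert space, the following are equivalent:*

(a) *$T$ is a subdifferential;*

(b) *for all $\rho$ and $b$ there are $C$ and $\gamma$ such that, on $\mathcal F_b\times\Gamma_b$,*
$$\operatorname{act}_\rho\big(K_T(f,g),K_T(\tilde f,\tilde g)\big)\le C\big[\operatorname{haus}_\gamma(f,\tilde f)+\operatorname{haus}_\gamma(g,\tilde g)\big];$$

(c) *the points of $\mathcal K_T$ are separated by some family of pseudo-distances $d$, each of which satisfies $\Omega_{d,b}(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$, for every $b$.*

*Proof.* Assume (a), and fix $(x_0,y_0)\in\operatorname{gph}T$. The maps $\nabla f$, $f\in\mathcal F_b$, are uniformly bounded on bounded sets. So are the maps $(T+\nabla f)^{-1}$, which are 2-Lipschitz and send $y_0+\nabla f(x_0)$ to $x_0$. Hence all the pairs $(T,\nabla f)$ and $((T+\nabla f)^{-1},\partial g)$ are $(1,\kappa)$-qualified, for some $\kappa$ that depends only on $T$ and $b$. Two applications of Theorem 3.2 with $n=\infty$, together with Proposition 1.2(i) and (1.2), give (b). By Proposition 1.2(ii), the action distances separate points, so (b) implies (c).

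Now suppose that $T$ is not a subdifferential. We construct two distinct elements of $\mathcal K_T$ that no pseudo-distance with the property in (c) can distinguish. Take $z_0,e,h,u$ from Lemma 5.1, with $\delta=4/k$ for a large integer $k$. Let
$$\Lambda=\{z_0+se:0\le s\le1\},\qquad\phi(s)=\langle J^T(z_0+se),e\rangle .$$
The functions $\phi$ and $\phi+u$ are 2-Lipschitz.

For a continuous nondecreasing function $w$ on $[0,1]$, let $G[w]$ be the convex function that equals $\int_0^sw$ at $z_0+se\in\Lambda$ and $+\infty$ off $\Lambda$. Its subdifferential at $z_0+se$ is $w(s)e+N_\Lambda(z_0+se)$. This set is invariant under translations orthogonal to $e$.

For $|t|\le2$, put $f^t=\frac12\|\cdot\|^2-t\langle e,\cdot\rangle$. The linear term shifts the argument of the inverse in $K_T$ by $te$. Hence, whenever $w$ is continuous and $w(s)-2s$ is nondecreasing,
$$\partial G[w]=K_T\big(f^t,\,G[w-\phi(\cdot+t)]\big)=K_T\big(f^t+h,\,G[w-(\phi+u)(\cdot+t)]\big).\tag{5.3}$$

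Let $U(s)=\int_{-\infty}^su$. This function is $\delta$-Lipschitz and bounded by $3\delta$. Thus (5.3) applies to each of the functions
$$w_t(s):=3s+U(s+t)/\delta .$$
On $[0,1]$ we have $w_{-2}(s)=3s$ and $w_2(s)=3s+c_\delta$, where $c_\delta:=\delta^{-1}\int u\in[c_1,3]$.

For $-2\le t\le2-\delta$, represent $\partial G[w_t]$ by the first formula in (5.3), and $\partial G[w_{t+\delta}]$ by the second formula with the same $t$. The first arguments of $K_T$ differ by $h$, hence by at most $\delta^2$. The second arguments have domain $\Lambda$, and their difference at $z_0+se$ is
$$\int_t^{t+s}\Big(\frac{U(r+\delta)-U(r)}\delta-u(r)\Big)dr=\Big[\frac1\delta\int_r^{r+\delta}U-U(r)\Big]_{r=t}^{r=t+s}.$$
This is also at most $\delta^2$ in absolute value. All these data belong to $\mathcal F_b\times\Gamma_b$, with $b=\|z_0\|+\|J^Tz_0\|+6$.

Let $d$ satisfy $\Omega_{d,b}(\varepsilon)=o(\sqrt\varepsilon)$. Going from $t=-2$ to $t=2$ in $k$ steps, we obtain
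$$d\big(\partial G[3s],\,\partial G[3s+c_\delta]\big)\le\frac4\delta\,\Omega_{d,b}(\delta^2)\longrightarrow0 .$$
Along a subsequence that does not depend on $d$, we have $c_\delta\to c\in[c_1,3]$. By the first formula in (5.3),
$$d\big(\partial G[3s+c_\delta],\,\partial G[3s+c]\big)\le\Omega_{d,b}(|c_\delta-c|)\longrightarrow0 .$$
Therefore $d(\partial G[3s],\partial G[3s+c])=0$ for every such $d$. Since $c>0$, these two operators are distinct, and (c) fails. $\square$

We conclude with the consequence announced in §1. By (1.2), Proposition 1.2, and Theorem 3.2, its hypotheses are satisfied by $\mathcal C=\mathcal M_\infty$ and $d_\rho=\operatorname{act}_\rho$.

**Corollary 5.3.** *Let $\mathcal M_\infty\subset\mathcal C\subset\mathcal M_2$, where $\mathcal C$ is stable under inversion and under qualified addition of subdifferentials. Let $\{d_\rho\}$ be a nondecreasing family of pseudo-distances that separates the points of $\mathcal C$. Suppose that for all $\rho,b,r,\kappa$ there are $C$ and $\gamma$ such that:*

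(i) *$d_\rho(\partial f,\partial g)\le C\operatorname{haus}_\gamma(f,g)$ for $f,g\in\Gamma_b$;*

(ii) *$d_\rho(A^{-1},B^{-1})\le C\,d_\gamma(A,B)$ for $A,B\in\mathcal C$ whose graphs contain points of norm at most $b$;*

(iii) *$d_\rho(A+\partial f,B+\partial g)\le C[d_\gamma(A,B)+d_\gamma(\partial f,\partial g)]$ for $A,B\in\mathcal C$ such that $(A,\partial f)$ and $(B,\partial g)$ are $(r,\kappa)$-qualified.*

*Then $\mathcal C=\mathcal M_\infty$.*

*Proof.* Let $T\in\mathcal C$. The qualification properties established at the start of the proof of Theorem 5.2 hold for every $T\in\mathcal M_2$, so $\mathcal K_T\subset\mathcal C$. Applying (iii), (ii), (iii), and (i) in turn gives $\Omega_{d_\rho,b}(\varepsilon)=O(\varepsilon)$ for all $\rho$ and $b$. By Theorem 5.2, $T$ is a subdifferential. $\square$
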